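\documentclass[a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\numberwithin{equation}{section}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\QQ}{\mathsf{Q}}
\newcommand{\EE}{\mathsf{E}}

\begin{document}
\title{Neurons with Trapezoidal Influence on a Complete Graph:\\ Time and Probability of Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ identical neurons on a complete graph. Their potentials are initially independent and uniform on $[0,1]$ and grow with unit rate. Each spike raises the other potentials by $\lambda/N$, where $\lambda>0$ is fixed. Neurons carried to the threshold fire in the same avalanche and are reset together. For $\lambda<1$ we prove that the time of complete synchronization, divided by $\log N$, converges in probability to $(1-\lambda)/|\log(1-\lambda)|$, and we find the exponential rate at which the clusters grow. For every $\lambda$ and every fixed $k\ge2$ we prove that at least $k$ clusters survive forever with probability $O(N^{1-k})$. This order is exact when $\lambda=1$ and $k$ divides $N$. In particular, complete synchronization is typical, as Pirogov, Rybko, Pervushin and Petrova conjectured.
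\end{abstract}

\section{Introduction}

The net studied here consists of $N$ identical neurons, each connected to all the others. The potential $x\in[0,1]$ of a neuron grows with unit rate. On reaching $1$ the neuron sends a spike, which moves every other potential from $x$ to $\min(x+h,1)$. This is the trapezoidal influence function of Pirogov, Rybko, Pervushin and Petrova \cite{PRPP}. Neurons carried to $1$ send their own spikes at the same instant, and so on. When this \emph{avalanche} is over, all its neurons, each having sent one spike, are reset to $0$. They form a \emph{cluster} and never separate. Throughout the paper
$$
h=\lambda/N,\qquad \lambda>0\ \text{fixed},
$$
and the initial potentials are independent and uniform on $[0,1]$. There is no other randomness.

Let $K_N$ be the final number of clusters, and let $T_N$ be the time at which a single cluster is formed, with $T_N=\infty$ if $K_N>1$. A large cluster gains on a smaller one, so the final clusters have equal sizes and $K_N$ divides $N$ \cite{B,PRPP}. Stationary states with several equal clusters do exist. It was conjectured in \cite{PRPP} that for large $N$ and $Nh$ of constant order the one-cluster state nevertheless dominates, and this was checked there for prime $N$.

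Our goal is to prove the conjecture and to find how long synchronization takes. The main result, Theorem~\ref{thT}, says that for $0<\lambda<1$
\begin{equation}\label{theta}
\frac{T_N}{\log N}\longrightarrow\theta=\frac{1-\lambda}{|\log(1-\lambda)|}\qquad\text{in probability}.
\end{equation}
Moreover, at time $\alpha\theta\log N$, $0<\alpha<1$, both the largest cluster and the cluster of a typical neuron have $N^{\alpha+o(1)}$ elements. Theorem~\ref{thP} gives $\PP(K_N\ge k)=O(N^{1-k})$ for every $\lambda>0$ and fixed $k\ge2$. Thus, if the least prime factor of $N$ is a fixed number $p$, synchronization fails with probability $O(N^{1-p})$. We prove the matching lower bound only for $\lambda=1$.

The proofs reduce the net to clusters which move along a line with speed equal to their size. The main difficulty is to exclude long periods in which neighbouring clusters are nearly equal and almost stop merging. For this we use a Ramsey-type theorem of Alon and Feldheim \cite{AF}. It produces long stretches of slow clusters, and a cluster entering such a stretch escapes from its competitors. A second observation is that a large cluster screens the smaller clusters behind it from everything in front. This supplies the independence needed for the exponent $k-1$.

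For leaky oscillators, synchronization from almost every state is the theorem of Mirollo and Strogatz \cite{MS}, which does not cover linear growth. The present model was studied by Bottani \cite{B}. He left open the probability of ending in equal clusters, and fitted simulated mean synchronization times by a power $N^{0.13}$. By \eqref{theta} the typical time is logarithmic. For a related rule, in which absorbed neurons do not add their spikes to the current firing, O'Keeffe, Krapivsky and Strogatz \cite{OKS} approximated the cluster kinetics by rate equations. For that rule and $\lambda=1$, O'Keeffe \cite{O} found the law $N^{1-p}$ numerically. Our theorems concern the avalanche rule of \cite{B,PRPP}.

Below, $c$ and $C$ are positive constants which may change from line to line. They may depend on $\lambda$ and on other fixed parameters, but not on $N$.

\section{Discrete time dynamical system for the spikes}

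Let $y_1<\dots<y_N$ be the initial distances of the potentials to $1$. The neurons fire in this cyclic order. We number the spikes by $a=1,2,\dots$, so that spike $a$ is sent by neuron $a$ modulo $N$. Let $t_a$ be its time and $m(a)\le N$ the size of its avalanche. The first spike of an avalanche is called \emph{leading}. The spikes $rN<a\le(r+1)N$ form \emph{round} $r$. We have
\begin{equation}\label{rec}
\begin{gathered}
t_a=\max_{b\le a}u_b,\\
u_a=y_a-(a-1)h\quad(a\le N),\qquad u_{a+N}=t_a+hm(a)+1-\lambda .
\end{gathered}
\end{equation}
Indeed, consider the elapsed time plus $h$ times the number of spikes sent. Neuron $a$ first fires when this quantity reaches $y_a$. If the avalanche of spike $a$ ends with spike $e$, the same neuron fires again when the quantity reaches $t_a+he+1$. This gives \eqref{rec} with $e-a+1$ in place of $m(a)$. The two numbers agree for leading $a$, so the replacement does not change the maxima.

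Clearly $t_{a+N}\le t_a+1$ and $m(a+N)\ge m(a)$. If $a+N$ is leading, then so is $a$, and $t_{a+N}=u_{a+N}$. Let $M_r$ be the maximum of $m(a)$ over round $r$. It is nondecreasing in $r$.

\begin{lemma}\label{leq}
If $a$ is a leading spike of round $r+R$ or of a later round, $R\ge1$, then $m(a)\ge M_r-2N/(\lambda R)$.
\end{lemma}

\begin{proof}
It suffices to consider round $r+R$. Take $b$ in round $r$ with $m(b)=M_r$. The times within one round differ by at most $1$, so
$$
R(hm(a)+1-\lambda)\ge t_a-t_{a-RN}\ge t_{b+RN}-t_b-2\ge R(hM_r+1-\lambda)-2 .\qedhere
$$
\end{proof}

In particular we recover the fact that all sufficiently late avalanches have size $N/K_N$.

Put $y_0=0$, $y_{N+1}=1$, and introduce the \emph{gaps} $\xi_a=(y_a-y_{a-1})/h$. Let $\QQ$ be the law under which $\xi_1,\xi_2,\dots$ are independent and exponential with rate $\lambda$, and let $f_i$ be the density of a sum of $i$ of them. The true law $\PP$ is $\QQ$ conditioned on $\xi_1+\dots+\xi_{N+1}=N/\lambda$. For any $i\le N$ of the gaps, with sum $\Sigma$, the density of $\PP$ with respect to $\QQ$ is
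\begin{equation}\label{dens}
f_{N+1-i}(N/\lambda-\Sigma)\big/f_{N+1}(N/\lambda).
\end{equation}
By Stirling's formula,
\begin{equation}\label{transfer}
\EE_\PP F\le C\,\EE_\QQ F\quad\text{for every function $F\ge0$ of at most $3N/4$ gaps}.
\end{equation}

\section{Dynamics of clusters on the line}

A \emph{line system} $U$ consists of particles labelled by the integers from some first label on. Their initial positions $U_0(a)$ are nondecreasing and tend to infinity. Particles at the same position form a cluster, and its smallest label is its \emph{leader}. If $\nu_r(b)$ is the size of the cluster of $b$ at step $r$, then
\begin{equation}\label{line}
U_{r+1}(a)=\max_{b\le a}\bigl(U_r(b)+\nu_r(b)\bigr).
\end{equation}
Thus each cluster jumps by its size and carries along the clusters it overtakes. Clusters never split. Let $\Lambda_M(U)$ be the set of labels which at some step lead a cluster of size at least $M$.

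\begin{lemma}\label{lline}
\leavevmode
\begin{itemize}
\item[\rm 1)] Let $j$ be a label of $U$ and let $U'$ be a line system with labels $a>j$. If
\begin{equation}\label{push}
U_r(a)=\max\{U_r(j),U'_r(a)\},\qquad a>j,
\end{equation}
holds for $r=0$, then it holds for all $r$. In this case each cluster of $U'$ lies in a cluster of $U$, and each cluster of $U$ with leader greater than $j$ is a cluster of $U'$.
\item[\rm 2)] The particles in $(-\infty,x)$ at step $r$ and their positions are determined by the particles initially in $(-\infty,x)$. The same holds for $(-\infty,x]$.
\item[\rm 3)] Distinct elements of $\Lambda_M(U)$ differ by at least $M$.
\end{itemize}
\end{lemma}

\begin{proof}
1) Assume \eqref{push} at step $r$. Beyond $U_r(j)$ the two systems have the same clusters. Every other cluster of $U'$ is contained in the $U$-cluster of $j$, so its jump ends no further than $U_{r+1}(j)$. This gives \eqref{push} at step $r+1$. The statements about clusters follow from \eqref{push}.

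2) This follows by induction, since particles move to the right and \eqref{line} involves no cluster to the right of $U_r(a)$.

3) If a leader absorbs a cluster and remains a leader, then its jump started to the left of that cluster's jump and ended no earlier. Hence its own cluster was the larger one. Let $a<a'<a+M$ belong to $\Lambda_M(U)$. The first cluster of size at least $M$ led by $a$ contains $a'$. When the cluster of $a'$ joined that of $a$, it already had size at least $M$. So the cluster of $a$ had size greater than $M$ one step earlier, a contradiction.
\end{proof}

In the situation \eqref{push} we say that $U$ \emph{pushes} $U'$. For $j\ge0$ let $U^j$ be the line system with labels $a>j$ and
$$
U^j_0(a)=\max_{j<b\le a}u_b/h .
$$
Then $U^i$ pushes $U^j$ for $i<j$. Put $L=(1-\lambda)/h$. By \eqref{rec},
\begin{equation}\label{seam}
U^N_r(N+a)=L+U^0_{r+1}(a).
\end{equation}
The numbers $V_r(a)=t_{a+rN}/h-rL$, where $t_0=-\infty$, satisfy
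$$
V_{r+1}(a)=\max\{V_{r+1}(a-1),\,V_r(a)+m(a+rN)\}.
$$
Hence the induction in Lemma~\ref{lline} gives $V_r(a)=\max\{V_r(j),U^j_r(a)\}$ for $a>j$. This has two consequences for the net.
\begin{itemize}
\item[(A)] For a cluster of $U^j$ at step $r$, the corresponding spikes $a+rN$ belong to one avalanche.
\item[(B)] If $a>j$ and spike $a+rN$ is leading, then $a$ leads a cluster of size $m(a+rN)$ in $U^j$ at step $r$.
\end{itemize}

We say that an interval $J$ of labels \emph{passes $x$ together} if at every step its particles are either all in $(-\infty,x)$ or all in one cluster. By \eqref{push}, if this holds in $U'$, it holds in every system which pushes $U'$. The next lemma is the screening property.

\begin{lemma}\label{lscreen}
Let $U$ and $U'$ have the same first label, and let $J$ be an interval of $M$ labels. Assume one of the following conditions.
\begin{itemize}
\item[\rm (i)] In both systems $J$ lies in one initial cluster, this cluster has the same leader $z$, and the labels below $z$ have the same initial positions.
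\item[\rm (ii)] The systems initially coincide in $(-\infty,x)$, the particles of $J$ start there, and $J$ passes $x$ together in $U$.
\end{itemize}
Then $\Lambda_M(U)$ and $\Lambda_M(U')$ contain the same labels below $J$.
\end{lemma}

\begin{proof}
In case (i) put $s=0$. In case (ii) let $s$ be the first step at which the last particle of $J$ is at or beyond $x$. By Lemma~\ref{lline}, the clusters containing labels up to $\max J$ coincide in the two systems before step $s$. Hence these labels have the same positions at step $s$, when $J$ lies in one cluster.

In both cases the following holds for $r=s$ and some $z_r\le\min J$: in both systems $z_r$ leads a cluster of size at least $M$, and the labels below $z_r$ have the same positions. We show that this persists. The labels below $z_r$ still have the same positions at step $r+1$. If $z_r$ remains a leader in both systems, put $z_{r+1}=z_r$. Otherwise let $z_{r+1}$ be the common leader of $z_r-1$ at step $r+1$. It has absorbed $z_r$ in one of the systems. So its cluster at step $r$, which is the same in both systems, had size greater than $M$.

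A label below $J$ thus has the same cluster in both systems before step $s$, and afterwards as long as it stays below $z_r$. When this stops, it either equals $z_r$ and belongs to both sets $\Lambda_M$, or is never again a leader in either system.
\end{proof}

\section{Growth of clusters on every scale}

Up to a translation, the initial position of the $a$-th particle of $U^j$, for $j+a\le N$, is
$$
\max_{b\le a}(\xi_{j+1}+\dots+\xi_{j+b}-b+1).
$$
Under $\QQ$ the clusters of this sequence are the busy periods of a queue with Poisson arrivals and unit service times, and their positions are the accumulated idle times. Therefore, for $\lambda\le1$, the positions form a Poisson process of rate $\lambda$. The sizes $B_1,B_2,\dots$ are independent of it and of each other, with the Borel--Tanner law \cite{T}
\begin{equation}\label{borel}
\QQ(B_1+\dots+B_i=n)=\frac in\,e^{-\lambda n}\frac{(\lambda n)^{n-i}}{(n-i)!}.
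\end{equation}

In the rest of this section $\lambda<1$. Put
$$
\gamma=\frac1{1-\lambda},\qquad \rho=\gamma-1 .
$$
We extend the marked Poisson process to the whole line. Its points are called \emph{atoms} and are identified with their initial positions. Let $\mu(I)$ be the total size of the atoms in an interval $I$. The law of $B_1$ has mean $\gamma$ and an exponential tail, so
\begin{equation}\label{ld}
\begin{gathered}
\QQ\bigl(|\mu(I)-\rho|I||>\eta|I|\bigr)\le2e^{-c(\eta)|I|},\\
\QQ\bigl((0,1]\text{ contains an atom of size}\ge v\bigr)\ge ce^{-Cv}.
\end{gathered}
\end{equation}

For an atom $b$, let $X_r(b)$ and $m_r(b)$ be its position and the size of its cluster at step $r$ when all atoms to its left are deleted. The jumps $X_{r+1}(b)-X_r(b)=m_r(b)$ are nondecreasing. Consider the system of all atoms in $(x,\infty)$. By repeated use of \eqref{push}, the position of an atom $a$ in it is $\max_{x<b\le a}X_r(b)$. The leftmost atom $b$ attaining this maximum leads the cluster of $a$, and this cluster has size $m_r(b)$.

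Fix $g\in(1,\gamma)$. A constant $c_0=c_0(\lambda,g)\le\min(1,\rho)$ is chosen in Lemma~\ref{lseed}. We say that the interval $(x,x+2\ell]$
\begin{itemize}
\item is \emph{crossed by step $r$} if $X_r(b)>x+2\ell$ for some atom $b\in(x,x+\ell]$;
\item has a \emph{seed by step $r$} if it contains an atom $b$ such that $X_s(b)\le x+2\ell$ and $m_s(b)\ge c_0\ell$ for some $s\le r$.
\end{itemize}
By Lemma~\ref{lline} both events depend only on the atoms of the interval. Denote their probabilities by $p_r(\ell)$ and $q_r(\ell)$. For every interval $I$,
\begin{equation}\label{displ}
\QQ\bigl(X_r(b)>b+2\ell\text{ for some atom }b\in I\bigr)\le(1+|I|/\ell)\,p_r(\ell).
\end{equation}

\begin{theorem}\label{thG}
There is $G=G(\lambda,g)$ with the following property. For every sufficiently small $\varepsilon>0$ and every $\ell_*\ge1$ there are a length $\ell\in[\ell_*,g^G\ell_*]$ and an integer $1\le r\le1+\log_g\ell$ such that
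$$
p_{r-1}(\ell)\le\varepsilon,\qquad q_r(\ell)\ge\varepsilon/2 .
$$
\end{theorem}

Put $\tau(\ell)=\min\{r:p_r(\ell)>\varepsilon\}$. For small $\varepsilon$ and $\ell\ge1$ it is finite and at least $1$. Call an integer $i\ge0$ a \emph{record} if
$$
\tau(g^i)-i\le\tau(g^j)-j\qquad\text{for all }0\le j\le i .
$$
The proof of the theorem uses two lemmas.

\begin{lemma}\label{lseed}
There is $c_0>0$ such that for all sufficiently small $\varepsilon$ and every record $i$ we have $q_r(\ell)\ge\varepsilon/2$, where $\ell=g^i$ and $r=\tau(\ell)$.
\end{lemma}

\begin{proof}
Take an integer $d$ with $g^d\ge8$, and put $\ell'=g^{-d}\ell$,
$$
I_1=(\ell,\ell+\ell'],\qquad I_2=(\ell+2\ell',\ell+3\ell'].
$$
By \eqref{ld} there is $D=D(\lambda,g)$ such that for $\ell>D\log(1/\varepsilon)$
\begin{equation}\label{masses}
\mu(I_1)\ge\rho\ell'/2\quad\text{and}\quad\mu(I_2)\ge\rho\ell'/2
\end{equation}
with probability at least $1-\varepsilon/4$. Choose $c_0$ so that $c_0\le\rho g^{-d}/2$, $(d+1)c_0\le1/2$ and $CDc_0\le1/2$, with $C$ from \eqref{ld}. If $\ell\le D\log(1/\varepsilon)$, a single large atom gives $q_r(\ell)\ge c\sqrt\varepsilon\ge\varepsilon$. So assume $\ell>D\log(1/\varepsilon)$. In particular $i\ge d$.

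Suppose that $(0,2\ell]$ is crossed by step $r$ but has no seed by step $r$, and that \eqref{masses} holds. Let $b$ be a crossing atom and $s$ the first step with $X_s(b)>3\ell/2$. Up to step $r$ its jumps from positions at most $2\ell$ are shorter than $c_0\ell$. Hence
$$
s\le r-d-1\le\tau(\ell')-1,
$$
where the second inequality holds because $i$ is a record.

Consider the system of all positive atoms, and let $a$ be the last atom of $I_1$. It first gets beyond $3\ell/2$ at some step $s'\le s$. Let $b'$ be its leader at that step. Then $X_{s'-1}(b')\le3\ell/2$. The absence of seeds gives first $X_{s'}(b')\le2\ell$ and then $m_{s'}(b')<c_0\ell\le\mu(I_1)$. So this cluster does not contain all atoms of $I_1$, and $b'\in I_1$. Thus $(\ell,\ell+2\ell']$ is crossed by step $\tau(\ell')-1$. The same argument with $I_2$ applies to $(\ell+2\ell',\ell+4\ell']$. These two crossings are independent, so $q_r(\ell)\ge\varepsilon-\varepsilon/4-\varepsilon^2\ge\varepsilon/2$.
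\end{proof}

The second lemma rests on the following result \cite[Corollary 3]{AF}. \emph{For all positive integers $w,l$ there is $\kappa(w,l)>0$ such that, for any i.i.d.\ sequence $(Z_i)$ and any measurable function $F$ with values in $\{0,1\}$, the variables $F(Z_i,\dots,Z_{i+w-1})$, $1\le i\le l$, are all equal with probability at least $\kappa(w,l)$.} By Borel isomorphism the $Z_i$ may take values in any standard Borel space.

\begin{lemma}\label{lhole}
For every integer $n\ge1$ and every $H>0$ there are $\kappa,\varepsilon_1,\ell_1>0$ with the following property. If $\ell\ge\ell_1$, $p_{r+1}(g\ell)\le\varepsilon_1$ and $p_{r+n}(g^n\ell)\le\varepsilon_1$, then
$$
\QQ\bigl(X_{r+n}(b)\le b+3g\ell\text{ for all atoms }b\in(0,H\ell]\bigr)\ge\kappa .
$$
\end{lemma}

\begin{proof}
Put $R=2g^n$ and $\delta=\min\{1,1/(4\rho n)\}$. Call an atom $a$ \emph{marked} if
$$
X_{r+n}(a)\le a+R\ell,\qquad m_{r+n}(a)\ge\ell/n,
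$$
and $X_{r+n}(b)<X_{r+n}(a)$ for all atoms $b\in[a-R\ell,a)$. This property is determined by the atoms within distance $R\ell$ of $a$.

Divide the line into blocks of length $\delta\ell$ and consider those meeting $(-R\ell,H\ell]$. By the result just quoted, with probability at least $2\kappa$ either all of them contain a marked atom or none does. Here $\kappa>0$ does not depend on $r$ or $\ell$. If $a<a'$ are marked atoms in adjacent blocks, then $X_{r+n}(a)<X_{r+n}(a')$, and so $\mu([a,a'))\ge m_{r+n}(a)\ge\ell/n$. This is at least twice the mean size of two blocks. By \eqref{ld} the first alternative has probability tending to $0$ as $\ell\to\infty$.

Take $\ell_1$ large and $\varepsilon_1$ small, and use \eqref{displ}. With probability at least $\kappa$ no atom of $(-R\ell,H\ell]$ is marked, and all atoms $b\in(-2R\ell,H\ell]$ satisfy
$$
X_{r+1}(b)\le b+2g\ell,\qquad X_{r+n}(b)\le b+R\ell .
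$$
On this event, given $b\in(0,H\ell]$, let $a$ be the leftmost atom maximizing $X_{r+n}$ over $(-2R\ell,b]$. Then $a>-R\ell$. Since $a$ is not marked, $m_{r+n}(a)<\ell/n$. Its earlier jumps are no longer, so
$$
X_{r+n}(b)\le X_{r+n}(a)\le X_{r+1}(a)+\ell\le b+3g\ell .\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thG}]
We choose the constants in the following order, all before $\varepsilon$. Take $\eta\in(0,1)$ with $g_1=1+(1-\eta)^2\rho>g$, and put
$$
A=3g/\eta,\qquad n_0=\lceil(A+2)/c_0\rceil,\qquad v_j=Ag_1^{\,j-n_0}.
$$
Take $n\ge n_0$ such that $2g^j\le\eta v_j$ for all $j\ge n$. Take $\kappa$ from Lemma~\ref{lhole} with this $n$ and $H=v_n$. Finally take an integer $G>n$ with $\lfloor g^G/2\rfloor\ge16/\kappa$.

By \eqref{ld}, $\tau(\ell)=1$ for $1\le\ell\le c\log(1/\varepsilon)$. So all $i$ with $g^i$ in this range are records, and every record satisfies $\tau(g^i)\le1+i$. In view of Lemma~\ref{lseed}, it remains to show that each record $i$ is followed by another one in $(i,i+G]$.

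Suppose not, and put $\ell=g^i$, $r=\tau(\ell)$. Then $g\ell>c\log(1/\varepsilon)$, so $\ell$ is large. Also
\begin{equation}\label{slow}
p_{r+j}(g^j\ell)\le\varepsilon,\qquad1\le j\le G,
\end{equation}
because the first $j$ violating this would give a record $i+j$.

Let $E$ be the event that for all $n_0\le j<G$
\begin{gather*}
\mu\bigl((0,(1-\eta)v_j\ell]\bigr)\ge(1-\eta)^2\rho v_j\ell,\\
X_{r+j}(b)\le b+\eta v_j\ell\quad\text{for all atoms }b\in(0,v_j\ell].
\end{gather*}
It depends only on the positive atoms. The event of Lemma~\ref{lhole} implies the second condition for all $j\le n$. By \eqref{ld}, \eqref{displ} and \eqref{slow}, each remaining condition fails with probability tending to $0$ with $\varepsilon$. Hence $\QQ(E)\ge\kappa/2$ for small $\varepsilon$.

Suppose that $E$ occurs and that $(-2\ell,0]$ has a seed by step $r$. In the system of atoms in $(-2\ell,\infty)$, the last nonpositive atom is at $Y_s=\max_{-2\ell<b\le0}X_s(b)$. The seed gives
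$$
Y_{r+n_0}\ge-2\ell+n_0c_0\ell\ge v_{n_0}\ell .
$$
If $Y_{r+j}\ge v_j\ell$ with $n_0\le j<G$, then the cluster at $Y_{r+j}$ contains all atoms of $(0,(1-\eta)v_j\ell]$. Therefore
$$
Y_{r+j+1}\ge v_j\ell+(1-\eta)^2\rho v_j\ell=v_{j+1}\ell .
$$
By induction $Y_{r+G}\ge v_G\ell>2g^G\ell$.

Now place $\lfloor g^G/2\rfloor$ disjoint intervals of length $2\ell$ in $(0,g^G\ell]$, and look for the leftmost one having a seed by step $r$. The event that a given interval is this one is independent of the translate of $E$ to its right endpoint. When both occur, $(0,2g^G\ell]$ is crossed by step $r+G$. By Lemma~\ref{lseed}, for small $\varepsilon$,
$$
p_{r+G}(g^G\ell)\ge\frac\kappa2\Bigl(1-(1-\varepsilon/2)^{\lfloor g^G/2\rfloor}\Bigr)\ge2\varepsilon .
$$
This contradicts \eqref{slow}.
\end{proof}

\section{Probability of non-trivial stationary states}

\begin{theorem}\label{thP}
Fix $\lambda>0$ and an integer $k\ge2$.
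\begin{itemize}
\item[\rm 1)] If $\lambda\le1$, then $\PP(K_N\ge k)\le CN^{1-k}$.
\item[\rm 2)] If $\lambda=1$, then $\PP(K_N=k)\ge cN^{1-k}$ for all large $N$ divisible by $k$.
\item[\rm 3)] If $\lambda>1$, then $\PP(K_N\ge2)\le Ce^{-cN}$.
\end{itemize}
\end{theorem}

For item 1) we show that a window of neurons contains, on average, a bounded number of possible leaders of large clusters, and that these can be listed from nearby gaps. Until the proof of the theorem we assume $\lambda\le1$.

Consider the first $2n$ particles of a line system, numbered $1,\dots,2n$. Let $z$ be the initial leader of particle $2n$ and $x$ its position. If $z\le n$, put $S=n$. If $z>n$, let $S$ be the largest size, not exceeding $n$, of an interval $J$ of labels below $z$ which passes $x$ together. We call $S$ the \emph{screen size}. By Lemma~\ref{lline} it is determined by the initial positions of these $2n$ particles. The system eventually has a cluster of size at least $S$.

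\begin{lemma}\label{lS}
For independent gaps, $\QQ(S<m)\le Ce^{-cn/m}$ for $1\le m\le n$. Consequently $\EE_\QQ(n/S)\le C$ uniformly in $n$.
\end{lemma}

\begin{proof}
Let $\lambda<1$. Fix $g$ and $\varepsilon$ in Theorem~\ref{thG}, and take $\ell$ and $r$ from it with $m\le c_0\ell\le Cm$. By \eqref{ld}, $x>n/\rho$ with probability at least $1-Ce^{-cn}$. With probability at least $1-Ce^{-cn/m}$, one of $\lfloor n/(2\rho\ell)\rfloor$ disjoint intervals of length $2\ell$ in $(0,n/\rho]$ has a seed $b$. In the system starting at $b$, a cluster of size at least $m$ is then formed to the left of $x$. Its labels pass $x$ together in that system, and hence in the whole system. So $S\ge m$.

Let $\lambda=1$. If $S<m$, then all initial clusters meeting $[1,n]$ have size less than $m$. The initial leaders are the record times of the centred random walk with steps $\xi_a-1$. In a block of $2m$ steps, the walk stays below its starting value during the last $m$ steps with probability at least $c$. This is uniform in $m$ by Donsker's theorem. Such a block produces a cluster of size at least $m$, and there are $\lfloor n/(2m)\rfloor$ independent blocks.
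\end{proof}

Let $\mathcal L_n\subset\{1,\dots,N\}$ be the set of neurons which at some time send the leading spike of an avalanche of size at least $n$.

\begin{lemma}\label{lcand}
Let $n\le N/4$, and let either $0\le j\le N-3n$ or $j=N-n$. There is a set $\Gamma_{j,n}$ with
$$
\mathcal L_n\cap(j,j+n]\subset\Gamma_{j,n}\subset(j,j+n],\qquad\EE_\QQ|\Gamma_{j,n}|\le C .
$$
In the first case $\Gamma_{j,n}-j$ is a function of $\xi_{j+1},\dots,\xi_{j+3n}$, the same for all $j$. In the second case it is a function of $\xi_{N-n+2},\dots,\xi_{N+1}$ and $\xi_1,\dots,\xi_{2n}$.
\end{lemma}

\begin{proof}
Let $S$ be the screen size of $U^{j+n}$ in the first case and of $U^0$ in the second. Put
$$
\Gamma_{j,n}=\Lambda_S(U^j)\cap(j,j+n].
$$
The inclusion follows from (B), and $|\Gamma_{j,n}|\le1+n/S$ by Lemma~\ref{lline}. We must show that this set depends only on the listed gaps. Defining it as empty for values of these gaps which are impossible under $\PP$, we then get the bound from Lemma~\ref{lS}.

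In the first case the listed gaps determine $U^j_0$ on $(j,j+3n]$, up to a translation. If $z\le n$, the last $n$ of these labels lie in one initial cluster, and Lemma~\ref{lscreen}(i) applies. If $z>n$, the interval $J$ defining $S$ passes $x$ together in $U^j$, which pushes $U^{j+n}$. The particles of $U^j$ to the left of $x$ are determined, since $U_0^j(j+3n)\ge x$. Initially $J$ is either to the left of $x$ or in one cluster. So Lemma~\ref{lscreen} applies again.

In the second case, for $N-n<b\le N$,
$$
u_b/h=L+N-b+1-(\xi_{b+1}+\dots+\xi_{N+1})\le L+n,
$$
and by \eqref{seam}
$$
U^j_0(N+a)=\max\{U^j_0(N),\,L+U^0_1(a)\}.
$$
So the listed gaps determine the initial positions of all labels below $N+z$. If $z\le n$, the initial cluster of $z$ in $U^0$ has more than $n$ particles, and each earlier cluster has fewer. Hence $N+z$ leads an initial cluster of size at least $n$ in $U^j$, and Lemma~\ref{lscreen}(i) applies. If $z>n$, then $N+J$ passes $L+x$ together in $U^N$ by \eqref{seam}, and hence in $U^j$. All labels from $N+z$ on start at or beyond $L+x$. We conclude as in the first case.
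\end{proof}

\begin{proposition}\label{pk}
Let $k\ge2$, $n\ge1$, and let the integers $d_1,\dots,d_k$ have pairwise distances at least $20n$ modulo $N$. Then, with labels taken modulo $N$,
$$
\PP\bigl(a+d_1,\dots,a+d_k\in\mathcal L_{3n}\text{ for some }a\bigr)\le C_kNn^{-k}.
$$
\end{proposition}

\begin{proof}
By Lemma~\ref{lcand} there is $o\in\{1,\dots,n\}$ with $\QQ(o\in\Gamma_{0,n})\le C/n$. Call a label $b$ \emph{inner} if $n\le b\le N-3n$. For such a label, $b\in\mathcal L_{3n}$ implies $b\in\Gamma_{b-o,n}$. The latter event has $\QQ$-probability at most $C/n$ and involves only gaps within distance $3n$ of $b$. All other elements of $\mathcal L_{3n}$ belong to $\Gamma^*=\Gamma_{0,n}\cup\Gamma_{N-3n,3n}$, which involves only gaps with indices at most $6n$ or greater than $N-3n$.

For each $a$, at most one label $a+d_i$ is not inner. The $k$ events just described involve disjoint sets of gaps, fewer than $3N/4$ in total since $20nk\le N$. By \eqref{transfer} and independence, the sum of the probabilities over $a$ is at most
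$$
CN(C/n)^k+Ck\,\EE_\QQ|\Gamma^*|\,(C/n)^{k-1}\le C_kNn^{-k}.\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thP}]
1) If $K_N=k'$, the final leaders form a progression with difference $N/k'$ modulo $N$. For $k\le k'\le\log^2N$ apply Proposition~\ref{pk} with $n=\lfloor N/(20k')\rfloor$ to $\min(k',k+1)$ of these leaders. We get
$$
\PP(K_N=k)\le CN^{1-k},\qquad\PP(k<K_N\le\log^2N)\le CN^{-k}(\log N)^{2k+4}.
$$
If $K_N>\log^2N$, then by (A) the screen size of $U^0$ with $n=\lfloor N/4\rfloor$ is less than $N/\log^2N$. By Lemma~\ref{lS} and \eqref{transfer} this has probability at most $Ce^{-c\log^2N}$.

2) Put $q=N/k$. Take $a\in(q/16,q/8]$ and put $a_i=a+(i-1)q$, $1\le i\le k$. For the initial clusters generated by the gaps, let $E_a$ be the event that
\begin{itemize}
\item each $a_i$ leads a cluster of size $n_i\in\bigl((\frac58+\frac{i-1}{8k})q,\ (\frac58+\frac i{8k})q\bigr]$;
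\item each of the $k$ stretches of labels before and between these large clusters consists of at most $\sqrt N$ clusters;
\item the particle $\sigma=a_k+n_k$ has position at most $3k\sqrt N$.
\end{itemize}
By \eqref{borel} and Stirling's formula, each condition on $n_i$ has $\QQ$-probability at least $cN^{-1/2}$. Each stretch has length of order $N$, and the probability that at most $\sqrt N$ clusters fill it exactly is at least $c\sum_{i\le\sqrt N}iN^{-3/2}\ge cN^{-1/2}$. Given the sizes, the last condition has probability at least $1/2$ by Markov's inequality. So $\QQ(E_a)\ge cN^{-k}$.

For each value of $\sigma$ the event is determined by $\xi_1,\dots,\xi_\sigma$. Their sum is $\sigma+O(\sqrt N)$, and $\sigma\le N-q/8$. Hence the density \eqref{dens} is bounded below, and $\PP(E_a)\ge cN^{-k}$. The events $E_a$ are disjoint, so their union has probability at least $cN^{1-k}$. By Chernoff's bound, $t_N=\max_{b\le N}(y_b-(b-1)/N)$ exceeds $1/(8k)$ with exponentially small probability. It remains to show that $E_a$ and $t_N\le1/(8k)$ imply $K_N=k$.

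By \eqref{rec}, all spikes before $a+N$ occur by time $1/(4k)$, and $a+N$ is leading. Among the spikes $a,\dots,a+N-1$, those outside the $k$ large avalanches have $m(b)<3q/8$, and so $u_{b+N}<5/(8k)$. The numbers $u_{a_i+N}$ increase strictly with $i$ and lie in $(5/(8k),7/(8k)]$. Thus the leading spikes among $a+N,\dots,a+2N-1$ are exactly the $a_i+N$. Spike $a+2N$ is also leading, since $u_{a+2N}=t_{a+N}+1/k$. We have obtained $k$ successive avalanches of size $q$. By \eqref{rec} they repeat forever with period $1/k$.

3) Let $a^*$ be the leading spike of the avalanche containing spike $N$. If $a\le N$ is leading, then $y_a>(a-1)\lambda/N$. For $\lambda>1$ this has probability at most $Ce^{-ca}$ by Chernoff's bound. Therefore
\begin{equation}\label{astar}
\PP(a^*\ge v)\le Ce^{-cv}.
\end{equation}
If $K_N\ge2$, no avalanche is larger than $N/2$, so $a^*>N/2$.
\end{proof}

\section{Time of synchronization}

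\begin{theorem}\label{thT}
Let $0<\lambda<1$ and $\theta=(1-\lambda)/\log\gamma$, where $\gamma=1/(1-\lambda)$.
\begin{itemize}
\item[\rm 1)] Let $0<\delta<\alpha<1$. With probability tending to $1$, at time $\alpha\theta\log N$ every cluster has size at most $N^{\alpha+\delta}$, and at least $(1-\delta)N$ neurons belong to clusters of size at least $N^{\alpha-\delta}$.
\item[\rm 2)] $T_N/\log N\to\theta$ in probability.
\end{itemize}
\end{theorem}

We need an upper bound on the growth of clusters and an estimate for the last mergers.

\begin{lemma}\label{lup}
Let $\lambda<1$ and $\gamma'>\gamma$. With probability tending to $1$, for all $r$ and all spikes $a$ of round $r$,
$$
m(a)\le C(\gamma')^r\log^2N,\qquad|t_a-r(1-\lambda)|\le1+Ch(\gamma')^r\log^2N .
$$
\end{lemma}

\begin{proof}
Put $\rho'=\gamma'-1$, $w_a=u_a/h$ for $a\le N$, and $w_{a+N}=w_a+L$. For $b<b'\le b+N/2$ the number $w_{b'}-w_b+b'-b$ is a sum of at least $b'-b$ distinct gaps, each with $\QQ$-mean $1+1/\rho$. By Chernoff's bound and \eqref{transfer}, with probability tending to $1$ all such pairs satisfy $w_{b'}-w_b\ge(b'-b)/\rho'-\frac13\log^2N$. Any interval of labels splits into full periods and at most three such pieces. Since $L=N/\rho$, we get
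\begin{equation}\label{w}
w_{b'}-w_b\ge(b'-b)/\rho'-\log^2N\qquad\text{for all }b\le b'.
\end{equation}

Let $\Delta_a=t_a/h-w_a$, which is nonnegative by \eqref{rec}, and let $D_r$ be its maximum over rounds $0,\dots,r$. An avalanche of size $m$ led by $b$ satisfies $w_{b+m-1}-w_b\le\Delta_b$. So \eqref{w} gives $M_r\le1+\rho'(D_r+\log^2N)$. Next, $u_b/h-w_b$ equals $0$ in round $0$ and equals $\Delta_{b-N}+m(b-N)$ later. Also $w_b-w_a\le\log^2N$ for $b\le a$. Hence
$$
D_0\le\log^2N,\qquad D_{r+1}\le D_r+M_r+\log^2N\le\gamma'D_r+C\log^2N .
$$
Both claims follow, since $|hw_a-r(1-\lambda)|\le1$ in round $r$.
\end{proof}

\begin{lemma}\label{lend}
Let $\lambda\le1$ and $\eta>0$. For every large integer $R$ and any sequence $r_0=r_0(N)$,
$$
\limsup_{N\to\infty}\PP\bigl(M_{r_0}\ge\eta N,\ M_{r_0+R(R+1)}<N\bigr)\le C_\eta/R .
$$
\end{lemma}

\begin{proof}
Suppose the event occurs. For some $r=r_0+i(R+1)$ with $0\le i<R$ we have $M_{r+R+1}\le M_r+N/R$. Take a leading spike $a$ of round $r+R+1$. The spikes $a-N,\dots,a-1$ form $k\ge2$ avalanches. By Lemma~\ref{leq} their sizes lie between $M_r-2N/(\lambda R)$ and $M_r+N/R$. For large $R$ each size is therefore at least $\eta N/2$ and differs from $N/k$ by at most $CN/R$. In particular $k\le2/\eta$.

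For a given $k$ there are at most $(CN/R)^{k-1}$ such sequences of sizes. Each of them fixes the distances between the $k$ leaders. By Proposition~\ref{pk} with $n=\lfloor\eta N/40\rfloor$, the probability that it ever occurs is at most $C_\eta N^{1-k}$. Summation proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thT}]
1) Apply Lemma~\ref{lup} with $\gamma'$ close to $\gamma$. With probability tending to $1$, the round in progress at time $\alpha\theta\log N$ is $\alpha\log_\gamma N+O(1)$, and the upper bound on the sizes holds.

For the lower bound, choose $g<\gamma$ with $(\alpha-\delta/2)/\log g<\alpha/\log\gamma$. Fix a small $\varepsilon$, and take $\ell$ and $r$ from Theorem~\ref{thG} with $\ell_*=N^{\alpha-\delta/2}$. Choose an integer $H$ with $(1-\varepsilon/2)^H\le\varepsilon/2$. Call the interval $(x,x+\ell]$ \emph{good} if
\begin{itemize}
\item neither $(x-\ell,x+\ell]$ nor $(x,x+2\ell]$ is crossed by step $r-1$;
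\item $\mu((x-\ell,x])\ge\rho\ell/2$;
\item one of the $H$ consecutive intervals of length $2\ell$ preceding $x-\ell$ has a seed by step $r$.
\end{itemize}
For large $N$ this has $\QQ$-probability at least $1-3\varepsilon$.

Consider the system of positive atoms and a good interval with $x\ge(2H+1)\ell$. We claim that, for a large constant $R$, each atom of the interval is in a cluster of size at least $c_0\ell/2$ at step $r+R$. Otherwise its leader $b$ lies in $(x-\ell,x+\ell]$, and
$$
X_{r+R}(b)\le x+2\ell+(R+1)c_0\ell/2 .
$$
The seed $b'<b$ satisfies $X_{r+R}(b')\ge x-(2H+1)\ell+Rc_0\ell$. For large $R$ this is greater, so $b$ cannot be a leader.

Apply the claim to the two halves of the net, using $U^0$ and $U^{\lfloor N/2\rfloor}$. For a half with $n$ neurons, use the intervals with $x\in\ell\mathbb Z$, $x\ge(2H+1)\ell$, for which $x+2\ell$ is to the left of the $n$-th particle. The number of its particles outside the good intervals of this family is a function of $n$ gaps. By \eqref{ld} and the Cauchy--Schwarz inequality, its $\QQ$-mean is at most $C\sqrt\varepsilon\,N+o(N)$, with $C$ independent of $\varepsilon$. By (A), all other neurons belong to avalanches of size at least $c_0\ell/2\ge N^{\alpha-\delta}$ in round $r+R$. By the choice of $g$, this round ends before time $\alpha\theta\log N$ with probability tending to $1$. Now use \eqref{transfer} and Markov's inequality, and let $\varepsilon\to0$.

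2) Item 1) gives the lower bound on $T_N$. For the upper bound fix $g\in(1,\gamma)$, an admissible $\varepsilon$, and a small $\eta>0$. Take $\ell$ and $r_0\le\log_gN+C$ from Theorem~\ref{thG} with $\eta N\le c_0\ell\le C\eta N$. With $\QQ$-probability at least $1-Ce^{-c/\eta}-o(1)$, particle $\lfloor N/2\rfloor$ starts beyond $N/(4\rho)$ and some interval of length $2\ell$ in $(0,N/(4\rho)]$ has a seed by step $r_0$. This event depends only on the first $\lfloor N/2\rfloor$ gaps. By \eqref{transfer} and (A),
\begin{equation}\label{macro}
\PP(M_{r_0}<\eta N)\le Ce^{-c/\eta}+o(1).
\end{equation}
Apply Lemma~\ref{lend}, letting first $R\to\infty$ and then $\eta\to0$. Since $g<\gamma$ was arbitrary, for every $\delta\in(0,1)$ the net is synchronized by round $(1+\delta)\log_\gamma N$ with probability tending to $1$.

By Lemma~\ref{lup}, round $\lfloor(1-\delta)\log_\gamma N\rfloor$ ends by time $\theta\log N$ with probability tending to $1$. Each later round adds at most one unit of time. Hence
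$$
\PP\bigl(T_N\le\theta\log N+2\delta\log_\gamma N+2\bigr)\to1,
$$
and $\delta$ is arbitrary.
\end{proof}

The logarithmic delay disappears at $\lambda=1$.

\begin{proposition}
If $\lambda=1$, then $\limsup_N\PP(T_N>v)\to0$ as $v\to\infty$. If $\lambda>1$, the same holds with $NT_N$ in place of $T_N$.
\end{proposition}

\begin{proof}
For $\lambda=1$, the random walk argument of Lemma~\ref{lS} gives \eqref{macro} with $r_0=0$, and Lemma~\ref{lend} applies. For $\lambda>1$, suppose that $ha^*<\lambda-1$. Then $u_{b+N}<t_b$ for all $b<a^*$. So the avalanche led by $a^*$ contains every neuron, and $T_N\le y_{a^*}$. It remains to use \eqref{astar} and $\EE_\PP\,y_a=a/(N+1)$.
\end{proof}

\begin{remark}
For $\lambda<1$ we expect that $\PP(K_N=k)$ has order exactly $N^{1-k}$ when $k$ divides $N$, and that $T_N-\theta\log N$ is bounded in probability. Neither statement is proved here.
\end{remark}

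\end{document}
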